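# How Many Benchmarks Does Bisection Grover's Search Need? A Sharp Tradeoff for Black-Box Losses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bisection Grover's search (BGS) minimizes a loss over $D=2^p$ subsets by comparing all subsets, in superposition, with a classically chosen benchmark. It changes the benchmark about $\log D$ times. In this article, we determine how far this number can be reduced. We treat the loss as a black box that can be evaluated classically and compared coherently with classical thresholds. With $r$ threshold updates and error probability $\varepsilon\in[2^{-D},1/3]$, the optimal number of queries is $\Theta(D^{\gamma}\log^{1-\gamma}(1/\varepsilon))$, where $\gamma=2^r/(2^{r+1}-1)$ and the constants are absolute. Hence $\log_2p-O(1)$ updates are necessary and sufficient for the full quadratic speedup. For every fixed $r\ge1$, we also find the exact leading constant as $\varepsilon\to0$ with $\log(1/\varepsilon)=o(D)$. The lower bounds use no complexity assumption. They allow arbitrary real thresholds, many thresholds per update, and quantum memory that survives the updates.

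**KEYWORDS:** Adaptivity; Best subset selection; Grover's algorithm; Lower bound; Quantum minimum finding

## 1. Introduction

Quantum search offers a quadratic speedup for statistical procedures that minimize a criterion over many candidates. Ma et al. (2025) bring this speedup to best subset selection with the bisection Grover's search (BGS) algorithm, which they use to select protein markers in CITE-seq data. BGS holds a benchmark subset and amplifies the subsets with a smaller Bayesian information criterion (BIC). It then measures one of them and makes it the next benchmark. For $D=2^p$ subsets, it uses $O(\sqrt D\log^2D)$ Grover rotations in expectation.

In this article, we study a second resource used by BGS, the number of benchmark updates. We find the optimal tradeoff among updates, queries, and error probability.

*Brief context and background.* Repeated runs with one benchmark share one comparison circuit. An update has to wait for earlier measurements, and the circuit must then be rebuilt around a new threshold. In BGS, each new benchmark is uniform among the subsets that beat the old one. A run that continues to the optimum therefore visits about $\log D$ benchmarks on average (Dürr and Høyer 1996, Lemma 1). One could hope to need only a few, by drawing many subsets per benchmark or by extrapolating a good threshold from the losses already seen. We show that the first idea reduces the number of updates exponentially, and that no other idea does better in the worst case.

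In the literature, successive thresholds go back to Dürr and Høyer (1996), who find a minimum with $O(\sqrt D)$ queries. The same design underlies Grover adaptive search (Baritompa, Bulger, and Wood 2005), its use in subset selection (Zhong et al. 2021), and minimum finding from numerical estimates (Bae 2026). Buhrman et al. (1999) determine the order of the cost of search with small error. Lower bounds for hybrid algorithms limit the number of quantum queries or the length of a coherent run (Rosmanis 2022; Hamoudi, Liu, and Sinha 2022; Ambainis, Gilyén, and Kokainis 2026). To our knowledge, no tradeoff in the number of threshold updates was known.

The closest classical analogue is deterministic maximum finding in $k$ rounds, which needs $\Theta(D^{1+1/(2^k-1)})$ comparisons for fixed $k$ (Valiant 1975; Häggkvist and Hell 1980). Our exponent is half of this one, with $k=r+1$. Randomization removes the classical obstacle (Reischuk 1985), whereas ours holds for bounded-error quantum algorithms.

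Our methodological contribution is a pair of algorithms. The first fixes all rotation counts in advance and needs no quantum counting. At constant error, it reaches cost $O(\sqrt D)$ with $\lceil\log_2p\rceil$ updates. The second doubles its budget from round to round and samples with entangled search registers.

Our theoretical contribution is that both algorithms are optimal. The first is optimal up to an absolute constant, uniformly in the number of updates. The second attains the exact leading constant for a fixed number of updates and vanishing error with $\log(1/\varepsilon)=o(D)$.

These results concern black-box losses, which is how BGS uses the BIC. They count queries and do not count other gates. They do not restrict methods that exploit the algebra of a particular regression model.

## 2. Methods

### 2.1. Overview

Identify the subsets with the *states* $x\in\{0,\dots,D-1\}$, where $D=2^p\ge2$. Let $g$ be an unknown injective real loss. The state of rank one is its minimizer.

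A *benchmark algorithm* has a quantum memory of any finite size and a classical record. It takes a bounded number of steps, each chosen from its record. Operations that do not depend on $g$, including measurements with finitely many outcomes, are free. The other steps are as follows.

* **Evaluation.** Name a state $x$ and receive $g(x)$. The cost is one.
* **Update.** Install up to $K$ real thresholds. This is free, but may be done at most $r$ times.
* **Flip.** Apply $\sum_x|x\rangle\langle x|\otimes V_{x,h(x)}$. Here $h(x)$ lists the bits $\mathbf 1\{g(x)<t\}$ for all installed thresholds $t$, and the algorithm chooses the unitaries $V_{x,h}$. The cost is one.

The output must be an evaluated state, which changes the cost by at most one. *Round* $i$ is the part of the run during which exactly $i$ updates have been made. BGS, including its quantum counting step, consists of steps of these kinds.

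Let $\mathcal Q(D,r,\varepsilon)$ be the least worst-case cost of an algorithm that finds the minimizer of every $g$ with probability at least $1-\varepsilon$. All our bounds hold for every $K\ge1$, so we omit $K$ from the notation. Logarithms are natural unless a base is shown. Write
$$L=\log(1/\varepsilon),\qquad N=D/L,\qquad \gamma=\frac{2^r}{2^{r+1}-1}.$$

Our algorithms install one threshold per update, namely the loss of the best state evaluated so far. The states that beat this benchmark are *marked*. Let $|\phi\rangle$ and $|\zeta\rangle$ be the uniform superpositions of the marked and unmarked states. The uniform superposition of all states is
$$|\psi_0\rangle=\sin\theta\,|\phi\rangle+\cos\theta\,|\zeta\rangle,$$
where $\sin^2\theta$ is the marked fraction. Grover's operation $\mathbf G$ uses one sign flip and rotates $|\zeta\rangle$ toward $|\phi\rangle$ by $2\theta$. Our algorithms need only sign flips and their controlled versions.

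We use three published results.

**Fact 1** (van Apeldoorn, Gribling, and Nieuwboer 2024, Lemma 3.2, following de Graaf and de Wolf). Given an integer $m\in[1,D]$, a marked set of size at most $m$ can be listed with certainty using $O(\sqrt{Dm})$ flips.

**Fact 2** (Brassard et al. 2002, Theorem 12). With $O(k)$ flips, one can estimate $a=\sin^2\theta$ to within $2\pi\sqrt{a(1-a)}/k+\pi^2/k^2$ with probability at least $8/\pi^2$.

**Fact 3** (Buhrman et al. 1999, Theorem 4). For $2^{-D}\le\varepsilon\le1/3$, finding a one in a nonzero string of $D$ bits with error at most $\varepsilon$ requires $\Omega(\sqrt{DL})$ quantum queries.

### 2.2. Search With a Fixed Schedule

The first algorithm aims to make the rank of its $i$th benchmark at most $m_i$, where
$$a_i=\frac{2^{r+1-i}-1}{2^{r+1}-1},\qquad m_i=\min\left\{D,\left\lceil16^{r-i}LN^{a_i}\right\rceil\right\}.$$
Note that $m_0=D$, $a_{r+1}=0$, and
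$$\frac{1+a_i}{2}-a_{i+1}=\gamma\qquad(0\le i\le r).\tag{1}$$
An upper bound on the rank prevents over-rotation, so $\theta$ need not be estimated. Let $s_i$ be the largest odd integer not exceeding $\pi/(2\arcsin\sqrt{m_i/D})$.

> **Algorithm 1** (Fixed schedule, $r\ge1$).
>
> (a) Evaluate $\lceil(L+r)D/m_1\rceil$ independent uniform states, or just one if $m_1=D$.
>
> (b) For $i=1,\dots,r-1$, update the benchmark. Unless $m_{i+1}=D$, repeat the following $\lceil23(L+r-i)m_i/m_{i+1}\rceil$ times: measure $\mathbf G^{(s_i-1)/2}|\psi_0\rangle$ and evaluate the outcome.
>
> (c) Update the benchmark. Apply Fact 1 with $m=m_r$ and evaluate the listed states.
>
> **Output:** The best evaluated state.

### 2.3. Sampling the Marked States

For the leading constant, we need the best rate at which marked states can be drawn. A complete Grover search spends about $\pi/(4\theta)$ flips per draw. When many draws are needed, $1/(2\theta)$ suffices. The proofs of the next two lemmas are in Appendix A.

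**Lemma 2.1 (Sampling).** For every $\eta\in(0,1/2)$, there are $C,\theta_0>0$ with the following property. Given $L\ge1$, $\theta_*\in(0,\theta_0]$, and $q\ge CL/\theta_*$, there is a procedure of cost at most $q$ that makes no update. If $\theta_*\le\theta\le\theta_0$, then with probability at least $1-e^{-2L}$ it draws and evaluates at least $2(1-\eta)q\theta$ marked states. Given their number, these draws are independent and uniform on the marked set.

**Lemma 2.2 (Listing).** Fix $\xi>0$, and let $L\to\infty$, $L=o(M)$, and $M=o(D)$. Given $M$, a marked set of size at most $M$ can be listed and evaluated without an update, at cost at most $(1+\xi)\sqrt{DM}$ and with failure probability $O(e^{-2L})$.

### 2.4. The Doubling Algorithm

> **Algorithm 2** (Doubling, $r\ge1$).
>
> **Input:** A nominal budget $Q$ and a slack $\xi\in(0,1/2)$. Set $q_i=2^iQ/(2^{r+1}-1)$ for $0\le i\le r$.
>
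> (a) Evaluate $\lceil q_0\rceil$ independent uniform states.
>
> (b) For $i=1,\dots,r-1$, update the benchmark. Apply Lemma 2.1 with $\eta=\xi$, $q=q_i/(1-\xi)$, and $\theta_*=q_r/D$.
>
> (c) Update the benchmark. Apply Lemma 2.2 with $M=q_r^2/D$.
>
> **Output:** The best evaluated state.

## 3. Theoretical Analysis

We now state the optimality of the two algorithms. Appendix B develops the lower bound method, and Appendix C proves the theorems.

**Theorem 3.1 (Updates, cost, and error).** There are absolute constants $c,C>0$ such that, for all $D=2^p\ge2$, $r\ge0$, and $2^{-D}\le\varepsilon\le1/3$,
$$c\,D^\gamma L^{1-\gamma}\le\mathcal Q(D,r,\varepsilon)\le C\,D^\gamma L^{1-\gamma}.$$
For $r\ge1$, Algorithm 1 attains the upper bound.

Since $D^\gamma=\sqrt D\cdot2^{p/(2^{r+2}-2)}$ and the constants do not depend on $r$, the following is immediate.

**Corollary 3.2.** Let $\varepsilon=1/3$, $r=r(p)$, and $p\to\infty$. A benchmark algorithm can attain cost $O(\sqrt D)$ if and only if $r\ge\log_2p-O(1)$. It can attain cost $\sqrt D\,p^{O(1)}$ if and only if $r\ge\log_2p-\log_2\log_2p-O(1)$.

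Thus the $\Theta(p)$ updates of BGS can be reduced to about $\log_2p$. Even its nearly quadratic speedup cannot be kept with $(1-\delta)\log_2p$ updates, for any fixed $\delta>0$.

The next theorem closes the gap between the constants.

**Theorem 3.3 (Exact leading constant).** Fix $r\ge1$. If $L\to\infty$ and $L=o(D)$, then
$$\mathcal Q(D,r,\varepsilon)=(1+o(1))\,C_r\,D^\gamma L^{1-\gamma},\qquad C_r=\frac{2^{3\gamma-2}}{\gamma^\gamma(1-\gamma)^{1-\gamma}}.$$
Algorithm 2 comes within a factor $1+O(\xi)$ of this cost for every fixed $\xi\in(0,1/2)$.

**Table 1.** Optimal cost in the regime of Theorem 3.3, with constants rounded.

| Updates | Cost |
|---|---|
| 1 | $1.890\,D^{2/3}L^{1/3}$ |
| 2 | $1.624\,D^{4/7}L^{3/7}$ |
| 3 | $1.512\,D^{8/15}L^{7/15}$ |

*Remark.* The exponent has a simple explanation. If a fraction $\rho$ of the states is marked, a budget $Q$ buys about $Q\sqrt\rho$ draws. The best draw leaves a fraction of about $\sqrt\rho/Q$ marked. Starting from $\rho=1$, we reach $1/D$ after $r+1$ rounds when $Q=D^\gamma$. The lower bounds show that extrapolated thresholds, stored quantum states, and adaptive round lengths cannot improve on this recursion.

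*Remark.* Two features of the model matter. If thresholds may be held in superposition, all measurements can be deferred and there are no updates to count. If the set of loss values is known in advance, one threshold isolates the minimizer. BGS uses neither kind of access.

## 4. Conclusion

We have determined how often a search in the style of BGS must change its benchmark when the loss is a black box. With $r$ updates, the optimal exponent is $2^r/(2^{r+1}-1)$, and about $\log_2p$ updates give the full quadratic speedup. For fixed $r$ and small error, it is asymptotically optimal to double the budget in each round.

The leading constant at a fixed error probability is not determined here. We also do not claim that our hard losses are BIC functions of regression data. It would be useful to know which statistical assumptions let a good threshold be predicted with fewer updates.

## Appendix A. Sampling and Listing

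### A.1. A Walk on Several Search Registers

We move a wave packet along a unary counter. The counter follows Feynman (1986), and transport by wave packets follows Osborne and Linden (2004). Belovs and Yolcu (2023) give a general treatment of quantum query costs without constant-factor losses.

**Lemma A.1.** For every $\eta\in(0,1)$, there are an integer $b\ge1$ and numbers $\eta'\in(0,\eta]$ and $\theta_0\in(0,1/2]$ with the following property. For each $\hat\theta\in(0,2\theta_0]$, some procedure of cost at most $(1+\eta)b/(2\hat\theta)$ draws and evaluates at least $b$ marked states with probability at least $1-\eta$, provided that $|\theta/\hat\theta-1|\le\eta'$. Given their number, the marked draws are independent and uniform.

*Proof.* Let $w$ be a large perfect square, and put $t=w^{3/2}$, $b=2t$, and $k=b+w$. On $k$ search registers, define
$$|n\rangle=|\phi\rangle^{\otimes n}|\zeta\rangle^{\otimes(k-n)}\quad(0\le n\le k),\qquad A=\sum_{n=0}^{k-1}\big(|n+1\rangle\langle n|-|n\rangle\langle n+1|\big).$$
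Then $e^{yA}$ is unitary for real $y$, and $\|A\|\le2$.

*Transport.* Fix a nonzero real $C^2$ function $f$ that vanishes outside $(0,1)$. For $0\le y\le t$, let
$$v(y)=Z^{-1}\sum_nf\big((n-2y)/w\big)|n\rangle,$$
where $Z\asymp\sqrt w$ normalizes $v(0)$. The coefficients vanish for $n\le0$ and $n\ge k$, and $(Av)_n=v_{n-1}-v_{n+1}$. By Taylor's theorem, $Av(y)-v'(y)$ has $O(w)$ nonzero coordinates, each of size $O(w^{-5/2})$. Integrating the derivative of $e^{(t-y)A}v(y)$ gives
$$\|e^{tA}v(0)-v(t)\|=O(t/w^2)=O(w^{-1/2}).$$
The unit vector $v(t)$ is supported on $n>b$.

*Preparation.* Start from $|\psi_0\rangle^{\otimes k}$, which is within $k\theta$ of $|\zeta\rangle^{\otimes k}$. Prepare an auxiliary counter with the amplitudes of $v(0)$. For each $j\le w$, apply $\mathbf G^{\lfloor\pi/(4\hat\theta)\rfloor}$ to register $j$ if the counter is at least $j$. Then subtract the number of marked registers from the counter, using $2k$ flips. This costs at most $w/\hat\theta+2k$. It prepares $v(0)$ with a cleared counter, up to error $O(w\eta')+o(1)$. Here and below, $o(1)$ refers to $\hat\theta\to0$ with $w$ fixed.

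*Evolution.* Write $A=A_0+A_1$, splitting the sum by the parity of $n$. Each $A_e$ acts on disjoint pairs $\{|n\rangle,|n+1\rangle\}$. With $2k$ flips, compute the label of the pair into an auxiliary register. Controlled on the label, apply $\mathbf G^s$ to register $n+1$, and do nothing for an unpaired index. With controlled swaps, this takes $s$ flips. The label is unchanged, so $2k$ further flips erase it. We have applied $e^{2s\theta A_e}$ exactly.

Take $s=\lceil\hat\theta^{-1/2}\rceil$, and alternate the two parities $R=\lfloor t/(2s\hat\theta)\rfloor$ times. The cost is
$$2R(s+4k)=(1+o(1))\,t/\hat\theta.$$
The product differs from $e^{2Rs\theta A}$ by $O(Rs^2\theta^2)=o(1)$. It therefore differs from $e^{tA}$ by at most $2t\eta'+o(1)$.

Finally, measure and evaluate all $k$ registers. Choosing $w$ large, then $\eta'$ small, and then $\theta_0$ small gives the stated cost and probability. Every operation keeps each search register in the span of $|\phi\rangle$ and $|\zeta\rangle$. Hence, given which registers are marked, their outcomes are exactly independent and uniform. ∎

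### A.2. Proof of Lemma 2.1

Apply Lemma A.1 with $\eta_1=\eta/8$. Take the median of $O(L)$ estimates from Fact 2, each using $O(1/\theta_*)$ flips, with constants depending on $\eta$. This gives $|\theta/\hat\theta-1|\le\eta'$ except with probability $e^{-2L}/2$. For large $C$, it costs at most $\eta_1q$.

Stop if $\hat\theta\notin(0,2\theta_0]$. Otherwise, run the procedure of Lemma A.1
$$R=\left\lfloor\frac{2(1-\eta_1)q\hat\theta}{(1+\eta_1)b}\right\rfloor$$
times. The total cost is at most $q$. If the estimate is accurate and $C$ is large, then $R\ge2(1-4\eta_1)q\theta/b$. By Hoeffding's inequality, at least $(1-2\eta_1)R$ runs succeed, except with probability $e^{-2\eta_1^2R}\le e^{-2L}/2$. These runs give at least $2(1-\eta)q\theta$ draws. ∎

### A.3. Proof of Lemma 2.2

Fix a small $\eta>0$, and put $M_j=(1-\eta)^jM$. At stage $j=0,1,\dots$, unmark the states already found, which needs no query. Then apply Lemma 2.1 with
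$$\theta_*=\sqrt{M_{j+1}/D},\qquad q=(1+8\eta)\frac\eta2\sqrt{DM_j}.$$
As soon as $M_j\le\eta^2M$, finish with Fact 1 instead. The number of stages is constant, and $q\theta_*\asymp M\gg L$ at each of them.

Suppose at most $M_j$ marked states remain before stage $j$. We claim that at most $M_{j+1}$ remain after it, except with probability $O(e^{-2L})$. We may assume that more than $M_{j+1}$ remain before it. Then $\theta_*\le\theta\le\theta_0$. Except with probability $e^{-2L}$, the number of draws is at least
$$(1-\eta)^{3/2}(1+8\eta)\eta M_j\ge(1+4\eta)\eta M_j.$$
Until $\eta M_j$ new states have appeared, each draw is new with conditional probability at least $1-2\eta$. Since $(1+4\eta)(1-2\eta)>1$, Hoeffding's inequality gives $\eta M_j$ new states except with probability $e^{-\Omega(M)}$. This proves the claim.

Because $1-\sqrt{1-\eta}\ge\eta/2$, the stages cost at most $(1+8\eta)\sqrt{DM}$ in total. The final step costs $O(\eta\sqrt{DM})$ with an absolute constant. Taking $\eta$ small completes the proof. ∎

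## Appendix B. The Lower Bound Method

We may assume that an algorithm makes exactly $r$ updates, never evaluates a state twice, and respects its cost bound on every record. Flips in round 0 do not depend on $g$, so we treat them as free operations.

### B.1. Hard Losses and a Change of Measure

Fix densities $1=\rho_0>\rho_1>\dots>\rho_r>0$, and put $\lambda_i=\rho_{i+1}/\rho_i$. Draw independent *levels* $\ell(x)\in\{0,\dots,r\}$ with $\mathbb P(\ell(x)\ge i)=\rho_i$.

Independently, draw nested intervals $J=(J_0,\dots,J_r)$. Let $J_0=[0,1)$. To obtain $J_i$, cut the lower half of $J_{i-1}$ into $100rK$ equal half-open intervals and choose one uniformly. If $J_i=[a,a+w)$, a state $x$ of level $i$ has loss
$$a+\frac w2+\frac{wx}{2D}.$$
For each level function $z$, this defines an injective loss $g_{z,J}$. All states of level at least $i$ have losses in $J_i$. Let $\mathbb P$ be the law of a run on $g_{\ell,J}$.

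Call a run *blind* if, for every $i$, no threshold installed at update $i$ lies in $J_i$. In a blind run, a flip in round $i$ depends on a level $z(x)$ only through $\min\{z(x),i\}$.

We compare $\mathbb P$ with a *capped experiment*, whose law is $\mathbb P'$. It draws $\ell$ and $J$ in the same way. During round $i$, it treats each unevaluated state $x$ as having level $\min\{\ell(x),i\}$. When $x$ is evaluated, it keeps that level for the rest of the run.

Before update $i$, the capped experiment uses only the intervals $J_0,\dots,J_{i-1}$. A union bound therefore gives
$$\mathbb P'(\text{blind})\ge0.99.\tag{2}$$

Let $H_i$ count the states evaluated in round $i$ that have $\ell(x)\ge i$. Let $U$ count the states with $\ell(x)=r$ that are never evaluated.

**Lemma B.1.** If the algorithm has error at most $\varepsilon$ on every injective loss, then
$$\varepsilon\ge\mathbb E'\left[\mathbf 1_{\rm blind}\,\frac{U}{D\rho_r}\prod_{i<r}(1-\lambda_i)^{H_i}\right].$$

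*Proof.* Fix $z$, $J$, and a state $x$ with $z(x)=r$. Lower the loss of $x$ to the left endpoint of $J_r$, so that $x$ becomes the minimizer. A blind record that never evaluates $x$ has the same probability before and after this change. After the change, its output is wrong. Such records therefore have total probability at most $\varepsilon$. Summing over $x$ and averaging gives
$$\mathbb E[\mathbf 1_{\rm blind}U]\le\varepsilon D\rho_r.\tag{3}$$

Now consider a triple $(z,J,\omega)$ of positive $\mathbb P'$-probability, where $\omega$ is a blind record and $z$ is the final level function of the capped experiment. The functions $\ell$ that produce $z$ along $\omega$ agree with $z$, except that a state counted by $H_i$, $i<r$, may have any level at least $i$. Their total prior probability is
$$\mathbb P(\ell=z)\prod_{i<r}\left(\frac{\rho_i}{\rho_i-\rho_{i+1}}\right)^{H_i}.$$
For each such $\ell$, the evaluations along $\omega$ agree with $g_{z,J}$. So do the flips, because $\omega$ is blind and a state still unevaluated in round $j$ has $\min\{\ell(x),j\}=\min\{z(x),j\}$. Hence
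$$\mathbb P(z,J,\omega)=\mathbb P'(z,J,\omega)\prod_{i<r}(1-\lambda_i)^{H_i}.$$
The value of $U$ is the same in both experiments. Restricting the expectation in (3) to these triples proves the lemma. ∎

To control $U$, let $S\sim\mathrm{Binomial}(D,\rho_r)$ count all states with $\ell(x)=r$. Let $W$ count those among them that are evaluated before round $r$. Through round $i$, the capped experiment depends on $\ell$ only through $\min\{\ell,i\}$. Therefore
$$U=S-H_r-W,\qquad\mathbb E'W=\sum_{i<r}\frac{\rho_r}{\rho_i}\,\mathbb E'H_i\le\sum_{i<r}\lambda_i\,\mathbb E'H_i.\tag{4}$$

### B.2. The Number of Good States Found in One Round

The next lemma purifies the input, as in the recording method (Zhandry 2019; Hamoudi and Magniez 2020). It uses a product weight, as in the multiplicative adversary method (Špalek 2008). For our purpose, it must keep the exact constant and show that earlier rounds contribute little.

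**Lemma B.2.** Let $1\le i\le r$, and write $\theta_j=\arcsin\sqrt{\rho_j}$. Suppose round $j$ always costs at most $q_j$, for $1\le j\le i$. For $\alpha\in[0,\theta_i]$ and $\eta\in(0,1]$, put
$$B=(1+\eta)^2\left\{2q_i\sin\alpha+D\sin^2(\theta_i-\alpha)\right\}+\frac{8\rho_i}{\eta}\left\{q_i+\sum_{j=1}^{i-1}\frac{q_j}{\sqrt{\rho_j}}\right\}.$$
Then $\mathbb E'(1+\sigma)^{H_i}\le e^{\sigma B}$ for every $\sigma>0$. Consequently $\mathbb E'H_i\le B$, and for every $B'\ge B$,
$$\mathbb P'\{H_i\ge(1+\eta)B'\}\le e^{-c_\eta B'},\qquad c_\eta=(1+\eta)\log(1+\eta)-\eta>0.\tag{5}$$

*Proof.* Fix $J$. Give each state $x$ a level register, initialized to
$$|\chi\rangle=\sum_{k=0}^r\sqrt{\rho_k-\rho_{k+1}}\,|k\rangle,\qquad\rho_{r+1}=0.$$
In round $j$, a flip at an unevaluated $x$ is controlled by $\min\{k,j\}$ in that register, and an evaluation measures this quantity. A flip at an evaluated state uses the recorded level. All these operations are diagonal in the level basis, so they reproduce the capped experiment.

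For $j\ge1$, write $|\chi\rangle=\sin\theta_j|u_j\rangle+\cos\theta_j|d_j\rangle$, where the unit vectors $|u_j\rangle$ and $|d_j\rangle$ are supported on levels at least $j$ and below $j$. Let $P_j(\beta)$ project onto $\cos\beta|u_j\rangle-\sin\beta|d_j\rangle$. Put $P_j=P_j(\theta_j)$, so that $P_j|\chi\rangle=0$. Through round $j$, every unevaluated register remains supported on
$$\mathcal V_j=\operatorname{span}\{|0\rangle,\dots,|j-1\rangle,|u_j\rangle\}.$$

If $P$ and $P'$ project onto unit vectors at angle $\beta\in[0,\pi/2]$, then for all $\kappa>0$,
$$\|P-P'\|=\sin\beta,\qquad P'\preceq(1+\kappa)P+(1+1/\kappa)\sin^2\!\beta\;I.\tag{6}$$
The second relation follows from $|a+b|^2\le(1+\kappa)|a|^2+(1+1/\kappa)|b|^2$.

Put $\tau=(1+\eta)\sigma$ and $\tau'=(1+1/\eta)\tau$, and define
$$R_j=I+\tau'\frac{\rho_i}{\rho_j}P_j\quad(1\le j<i),\qquad R_i=I+\tau P_i(\alpha).$$
Let $\varrho_\omega$ be the unnormalized joint density operator for a partial record $\omega$ in round $j$. Give this record the weight
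$$(1+\sigma)^{H_i(\omega)}\operatorname{tr}\Big[\varrho_\omega\bigotimes_{x\text{ unevaluated}}(R_j)_x\Big].$$
At the start of round 1, all unevaluated registers are in $|\chi\rangle$, so the weights sum to one. At the end of round $i$, they sum to at least the expectation of $(1+\sigma)^{H_i}$. For each kind of step, we bound the total weight of the successors of a record relative to its own weight.

*Free operations.* These act only on the algorithm's memory and preserve total weight.

*Flips.* A flip in round $j$ is block diagonal in the queried state $x$. If $x$ is evaluated, its block acts on no level register. Otherwise its block $F_x$ acts on only one level register and commutes with $|u_j\rangle\langle u_j|$ there. By (6),
$$F_x^\dagger P_j(\beta)F_x\preceq P_j(\beta)+2\sin\beta\;I.$$
Since $R_j\succeq I$, the weight grows by a factor of at most $1+2\tau'\rho_i/\sqrt{\rho_j}$ if $j<i$, and at most $1+2\tau\sin\alpha$ if $j=i$.

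*Evaluations.* Before round $i$, an evaluation removes a factor $R_j\succeq I$ and cannot increase total weight. In round $i$, summing over its outcomes replaces $R_i$ by an operator equal to $I+\sigma|u_i\rangle\langle u_i|$ on $\mathcal V_i$. By (6) with $\kappa=\eta$ and $\sin^2\alpha\le\rho_i$,
$$I+\sigma|u_i\rangle\langle u_i|\preceq\{1+\sigma(1+1/\eta)\rho_i\}R_i.$$

*Updates.* Let $\Pi_j$ project onto levels at least $j$. The range of $P_j$ is spanned by the unit vector
$$(\Pi_j-\rho_jI)|\chi\rangle\big/\sqrt{\rho_j(1-\rho_j)}.$$
The projection of $(\Pi_{j+1}-\rho_{j+1}I)|\chi\rangle$ onto $\mathcal V_j$ is $\lambda_j(\Pi_j-\rho_jI)|\chi\rangle$. Hence the compression of $P_{j+1}$ to $\mathcal V_j$ is
$$\lambda_j\frac{1-\rho_j}{1-\rho_{j+1}}P_j\preceq\lambda_jP_j.\tag{7}$$
Passing from round $j$ to round $j+1<i$ therefore cannot increase the weight. For the passage into round $i\ge2$, (6) with $\kappa=1/\eta$ gives
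$$R_i\preceq\{1+\tau(1+\eta)\sin^2(\theta_i-\alpha)\}(I+\tau'P_i).\tag{8}$$
By (7) and (8), this passage multiplies the weight by at most $\exp\{D\tau(1+\eta)\sin^2(\theta_i-\alpha)\}$. When $i=1$, the initial weights of total one are taken with $I+\tau'P_1$ in place of $R_1$, and (8) converts them at the same factor.

Along every run, the product of all these factors is at most $e^{\sigma B}$. Induction over the tree of records, followed by averaging over $J$, proves the moment bound. Jensen's inequality with $\sigma\to0$ gives $\mathbb E'H_i\le B$. Markov's inequality with $\sigma=\eta$ gives (5). ∎

## Appendix C. Proofs of the Theorems

### C.1. Proof of Theorem 3.1

For $r=0$, evaluating all states costs $D$. Conversely, (3) with $U\ge D-Q$ shows that the cost $Q$ is at least $2D/3$. Assume from now on that $r\ge1$.

*Upper bound.* Suppose the $i$th benchmark of Algorithm 1 has rank at most $m_i$, where $1\le i<r$. Then $s_i\theta\le\pi/2$. Also
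$$\tfrac13\sqrt{D/m_i}\le s_i\le\tfrac\pi2\sqrt{D/m_i}.$$
Each marked state is therefore measured with probability
$$\frac{\sin^2(s_i\theta)}{D\sin^2\theta}\ge\frac{4s_i^2}{\pi^2D}\ge\frac1{23m_i}.$$
If the rank of the benchmark exceeds $m_{i+1}$, the best $m_{i+1}$ states are all marked. The round misses all of them with probability at most $e^{-(L+r-i)}$. The same bound holds for round 0. These probabilities sum to less than $\varepsilon$, and step (c) succeeds whenever the last benchmark has rank at most $m_r$.

By (1), a round $i<r$ with $m_{i+1}<D$ costs
$$O\big((L+r-i)\sqrt{Dm_i}/m_{i+1}\big)=O\big((L+r-i)\,4^{-(r-i)}N^\gamma\big).$$
The last round costs $O(\sqrt{Dm_r})=O(LN^\gamma)$. Since $L>1$, the total is $O(LN^\gamma)=O(D^\gamma L^{1-\gamma})$.

*Lower bound.* Put $Y=N^{1/(2^{r+1}-1)}$, so that $LN^\gamma=\sqrt{DLY}$.

If $Y<100$, we use Fact 3. Given a nonzero bit string $z$, the minimizer of $g(x)=x-Dz_x$ has $z_x=1$. Each evaluation or flip can be simulated with two queries to $z$. The cost is thus $\Omega(\sqrt{DL})=\Omega(LN^\gamma)$.

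Let $Y\ge100$, and suppose an algorithm with error at most $\varepsilon$ has cost $Q\le cLN^\gamma$, where $c=10^{-5}$. Choose
$$\rho_i=16^{-(r-i)}N^{a_i-1}\quad(1\le i\le r),\qquad M=D\rho_r=LY\ge100.$$
Then $\lambda_0\le Y^{-2}$ and $\lambda_i=16Y^{-2^{r-i}}$ for $1\le i<r$, so every $\lambda_i\le1/4$. By (1),
$$\lambda_i\sqrt{\rho_i}\le16\cdot4^{-(r-i)}N^{-\gamma}\quad(0\le i<r),\qquad Q\sqrt{\rho_r}\le cM.$$

Apply Lemma B.2 with $\eta=1$, $\alpha=\theta_i$, and all $q_j=Q$. Since $\sum_{1\le j<i}\rho_j^{-1/2}\le\rho_i^{-1/2}$, we get $\mathbb E'H_i\le24Q\sqrt{\rho_i}$. This also holds trivially for $i=0$. With (4), it follows that
$$\mathbb E'\sum_{i<r}\lambda_iH_i\le128cL,\qquad\mathbb E'(H_r+W)\le26cM.$$
Chebyshev's inequality gives $\mathbb P'(S<0.7M)\le1/9$. By (2) and Markov's inequality, with probability at least $0.8$ the run is blind, $U\ge0.6M$, and $\sum_{i<r}\lambda_iH_i\le L/8$.

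Since $1-\lambda_i\ge e^{-2\lambda_i}$ and $L\ge\log3$, Lemma B.1 gives
$$\varepsilon\ge0.48\,e^{-L/4}>e^{-L}=\varepsilon,$$
a contradiction. ∎

### C.2. Proof of Theorem 3.3

Put $Q^*=C_rD^\gamma L^{1-\gamma}$. Since $1/2<\gamma<1$ is fixed,
$$L=o\big((Q^*)^2/D\big),\qquad Q^*=o(D).\tag{9}$$

**Step 1: An allocation problem.** For positive budgets $q_0,\dots,q_r$ and positive numbers $\rho_1,\dots,\rho_r$, define
$$T_0=q_0\rho_1,\qquad T_j=\frac{2q_j\rho_{j+1}}{\sqrt{\rho_j}}\quad(1\le j<r).\tag{10}$$
For $0\le i<r$, put $w_i=2^r-2^i$. Apply the arithmetic–geometric mean inequality to the numbers $T_j/2^j$ with weights $2^j/w_i$. The intermediate densities cancel, and we obtain
$$\sum_{j=i}^{r-1}T_j\ge w_i\left\{c_i\,\rho_r^{2^{r-1}}\prod_{j=i}^{r-1}\big(2^{1-j}q_j\big)^{2^j}\right\}^{1/w_i},\tag{11}$$
where $c_0=1/2$ and $c_i=\rho_i^{-2^{i-1}}$ for $i\ge1$. Equality holds when $T_j$ is proportional to $2^j$. Given $\rho_i$, $\rho_r$, and the budgets, solving (10) successively gives exactly one choice of the intermediate densities with equality.

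Let $\Gamma_i(\rho_i;q_i,\dots,q_r)$ be the right side of (11) with $\rho_r=(q_r/D)^2$. As a function of the budgets, it is proportional to a positive power of $\prod_{j=i}^rq_j^{2^j}$. For a given total, it is therefore largest at the *doubling split* $q_j\propto2^j$.

For $i=0$ and total $Q$, write $\nu=2^r$ and $u=Q/(2\nu-1)$. The largest value is
$$\Lambda(Q)=(\nu-1)\left\{\tfrac12(2u)^{\nu-1}\Big(\frac{\nu u}{D}\Big)^{\nu}\right\}^{1/(\nu-1)}=L\left(\frac Q{Q^*}\right)^{1/(1-\gamma)}.\tag{12}$$

**Step 2: The upper bound.** Run Algorithm 2 with $Q=(1+\xi)Q^*$. Its cost is $(1+O(\xi))Q^*$. By (9), the conditions on the parameters in Lemmas 2.1 and 2.2 eventually hold.

Let $X_i$ be the marked fraction after update $i$, and put $X_0=1$. The sequence $X_i$ is nonincreasing. If round $i$ makes $k$ independent uniform draws from the best $X_iD$ states, then
$$\mathbb P(X_{i+1}>x\mid\text{past},k)\le e^{-kx/X_i}.\tag{13}$$
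In particular, $X_1\le\sin^2\theta_0$ except with probability $e^{-\Omega(Q)}\le e^{-2L}$.

Call a round $1\le i<r$ *regular* if its angle lies in $[\theta_*,\theta_0]$ and it yields at least $2q_i\sqrt{X_i}$ marked draws. Put $\tilde T_0=q_0X_1$. Put $\tilde T_i=2q_iX_{i+1}/\sqrt{X_i}$ for a regular round, and $\tilde T_i=0$ otherwise. By (13), $\mathbb P(\tilde T_i>y\mid\text{past})\le e^{-y}$ for $y\ge0$. Thus $\sum_{i<r}\tilde T_i$ is stochastically dominated by a sum of $r$ independent standard exponential variables.

Suppose $X_r>(q_r/D)^2$ and $X_1\le\sin^2\theta_0$. Then all angles lie in $[\theta_*,\theta_0]$. By Lemma 2.1, outside an event of probability at most $re^{-2L}$, all rounds $1\le i<r$ are regular. In that case, (11) with $\rho_j=X_j$ gives
$$\sum_{i<r}\tilde T_i\ge\Lambda(Q)\ge(1+\xi)L.$$
This has probability $O(L^{r-1}e^{-(1+\xi)L})$.

If $X_r\le(q_r/D)^2$, Lemma 2.2 finds the minimizer except with probability $O(e^{-2L})$. The total error is therefore $o(e^{-L})$. Since $\xi$ is arbitrary, the upper bound follows.

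**Step 3: Densities that respond to the budgets.** For the lower bound, fix $\xi\in(0,1)$. Suppose that, along a subsequence, an algorithm has error at most $\varepsilon$ and cost at most $(1-\xi)Q^*$. Put
$$\Delta=\frac{\xi Q^*}{2(r+1)},\qquad\bar Q=(1-\xi/2)Q^*.$$
For $i<r$, let $q_i$ be the least multiple of $\Delta$ that strictly exceeds the cost of round $i$. Put $q_r=\bar Q-\sum_{i<r}q_i$. Then round $r$ costs at most $q_r-\Delta$. We call $(q_0,\dots,q_r)$ the *profile* of the run. Its entries lie in $[\Delta,\bar Q]$, and the number of possible profiles is at most a constant $n_0=n_0(r,\xi)$.

We assign densities to each profile, with $\rho_{i+1}$ depending only on $q_0,\dots,q_i$. Suppose $\rho_i$ is chosen. Let $\Lambda_i$ be the value of $\Gamma_i$ at the doubling split of $\bar Q-\sum_{j<i}q_j$, and put $\Lambda_r=0$. Let $q'$ be the doubling split of $\bar Q-\sum_{j\le i}q_j$ over rounds $i+1,\dots,r$. Take $\rho_{i+1}$ from the equality case of (11) for the budgets $(q_i,q')$ and final density $(q_r'/D)^2$. At the last step, this gives $\rho_r=(q_r/D)^2$.

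By Step 1,
$$T_i+\Lambda_{i+1}=\Gamma_i(\rho_i;q_i,q')\le\Lambda_i.$$
Summing over $i$ and using (12) gives
$$\sum_{i<r}T_i\le\Lambda(\bar Q)\le(1-\xi/2)L.\tag{14}$$

We check that these densities are valid. All budgets are of order $Q^*$, so $\Gamma_i(\rho_i;q_i,q')\asymp\Lambda_i$. The term $T_i$ is the fraction $2^i/w_i$ of this value, and this fraction is less than one for $i<r-1$. Induction gives $T_i\asymp L$ for every $i<r$.

In particular, $\lambda_0=\rho_1\asymp L/Q^*\to0$. Put $y_i=\rho_i(Q^*/L)^2$. By (10), $y_{i+1}\asymp\sqrt{y_i}$ for $1\le i<r$. By (9), $y_r\to\infty$. Hence $y_i\to\infty$ for every $i\ge1$, and uniformly over profiles,
$$\lambda_i\to0\quad(0\le i<r),\qquad q_i\sqrt{\rho_i}\to\infty\quad(1\le i\le r).\tag{15}$$

**Step 4: Fixing a profile.** Run the capped experiment sequentially. At update $i+1$, the budgets $q_0,\dots,q_i$ are known, and so is $\lambda_i$. At that moment, decide independently for each state with $\ell(x)\ge i$ whether $\ell(x)\ge i+1$, with probability $\lambda_i$. This is well defined because the earlier rounds use only $\min\{\ell,i\}$.

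The proof of (2) still applies. Some profile therefore occurs together with blindness with probability at least $0.99/n_0$. A record with this profile has the same probability in the sequential experiment as in the capped experiment whose densities are fixed in advance to those of the profile.

Fix this profile and its densities. Under the resulting $\mathbb P'$, the event $E$ that the run is blind and has this profile has probability at least $0.99/n_0$.

**Step 5: The error probability.** Consider the algorithm that stops querying before it would exceed any of the round budgets $q_0,\dots,q_{r-1},q_r-\Delta$. It agrees with the original algorithm on $E$. We apply Lemma B.2 and (4) to this stopped algorithm. Choose a constant $\eta\in(0,1]$ such that
$$(1+\eta)^3(1-\xi/2)<1,\qquad(1+\eta)^3(1-\Delta^2/\bar Q^2)<1.$$

For $1\le i<r$, take $\alpha=\theta_i$. By (15),
$$B=\{(1+\eta)^2+o(1)\}\,2q_i\sqrt{\rho_i}\to\infty.$$
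Also $H_0\le q_0$. Thus (5) shows that, with probability $1-o(1)$,
$$\sum_{i<r}\lambda_iH_i\le\{(1+\eta)^3+o(1)\}\sum_{i<r}T_i.\tag{16}$$

For round $r$, put $M=D\rho_r=q_r^2/D$, which tends to infinity. Use the budget $q_r-\Delta$ and $\alpha=\arcsin(\Delta/D)$. By (9) and (15),
$$B=(1+\eta)^2\,\frac{2(q_r-\Delta)\Delta+(q_r-\Delta)^2}{D}+o(M)\le\left\{(1+\eta)^2\Big(1-\frac{\Delta^2}{\bar Q^2}\Big)+o(1)\right\}M.$$
By (5), there is a constant $c'>0$ such that $H_r\le(1-c')M$ with probability $1-o(1)$. Moreover, $S/M\to1$ in probability, and (4) gives $\mathbb E'W=O(L)=o(M)$. Hence $U\ge c'M/2$ with probability $1-o(1)$.

Intersect these events with $E$, and apply Lemma B.1 to the original algorithm. By (14), (15), and (16),
$$\varepsilon\ge\left(\frac{0.99}{n_0}-o(1)\right)\frac{c'}2\exp\left[-\{(1+\eta)^3(1-\xi/2)+o(1)\}L\right].$$
Since $L\to\infty$, the right side eventually exceeds $e^{-L}=\varepsilon$. This contradiction completes the proof. ∎
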